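# Classification of an Observation of a Nuggetless Spatial Gaussian Process with Unknown Sill: Error Expansion to All Orders, Optimality and an Infill Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observation of a spatial Gaussian process is assigned to one of two populations with different regression means. The correlation function is known. The regression coefficients and the sill are estimated from a training sample correlated with the observation. We expand the expected error rate of the plug-in Bayes rule to every order in an explicit index $\varepsilon$ of the design. The remainder is relative, holds for every nonsingular design with small $\varepsilon$, and is uniform in the separation of the populations, which must be bounded below only if the priors are equal. For separations bounded below, no classifier improves on the plug-in rule by more than a factor $1-O(\varepsilon^2)$ throughout a range $[\Delta_1,2\Delta_1]$ of separations.

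These results cover infill sampling, where the known first-order approximation can fail. Take constant means, Matérn smoothness $p$, and quasi-uniform sites in a cube of $R^m$, $m\ge2$, with the classes divided by a hyperplane. At most sites, the ratio of the expected error rate to the Bayes error rate tends to one if $p<(m-1)/2$, stays between constants larger than one if $p=(m-1)/2$, and diverges otherwise.

**Keywords:** Gaussian random field, Bayes discriminant function, expected error rate, relative error, minimax bound, infill asymptotics.

## 1 Introduction

When data are spatially correlated, a training sample plays two roles in classification. It provides estimates of the unknown parameters, and it partly predicts the observation to be classified. For a nuggetless process sampled densely, this prediction is very accurate and the Bayes error rate is very small. An approximation of the expected error rate (EER) is then informative only if its remainder is small *relative* to the error rate.

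For independent training data, asymptotic expansions of the error rate go back to Okamoto [1], and exact univariate formulas to John [2]. Dependent training data were treated in [3–5]. Dučinskas [6] allowed the classified observation to be correlated with the training sample. For known correlation and unknown sill, he obtained the first-order term of the EER with an absolute remainder $O(1/n^2)$. His assumptions are that $n(X'X)^{-1}$ and $n_1/n_2$ converge and that the training correlation matrix has bounded eigenvalues. The last assumption excludes infill sampling.

Approximations of the same kind were later derived for unknown covariance parameters [7, 8] and for several classes [9]. Their behaviour under infill designs was studied numerically in [10]. To our knowledge, none of these works goes beyond the first-order term, controls the relative error, or compares the plug-in rule with all other classifiers.

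In this paper we keep the model and the rule of [6] and strengthen its theorem in three ways.

* Theorem 1 gives all terms of the expansion, with a relative remainder. The assumptions on the design are replaced by one finite-sample inequality. The eigenvalues, the number of regressors and the separation may all be unbounded.
* Theorem 2 shows that, for separations bounded below, the plug-in rule is minimax among all classifiers up to a relative error $O(\varepsilon^2)$.
* Theorem 3 determines the loss against the Bayes rule under quasi-uniform infill sampling with constant means. The loss is governed by the number of sites on the boundary between the classes. For a straight boundary, exponential correlation in the plane is a critical case.

Unlike [7, 8], we do not estimate the correlation function.

Several ideas come from elsewhere. The ratio to the Bayes error rate is used as a criterion in high-dimensional discriminant analysis [11]. Higher-order optimality among plug-in rules for independent data was studied in [12]. The tapered weights in Theorem 2 follow a device of second-order minimax estimation [13]. The role of rough covariates in infill regression is discussed in [14].

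## 2 The main concepts and definitions

In population $\Omega_l$, $l=1,2$, the observation at $s\in D\subset R^m$ is
$$Z(s)=x'(s)\beta_l+e(s),\qquad \operatorname{cov}\{e(s),e(u)\}=\sigma^2r(s-u).\tag{1}$$
Here $x(s)$ is a nonrandom $q$-vector, $e$ is a centred Gaussian process and $r$ is a known correlation function. The training sample is $T\sim N_n(X\beta,\sigma^2R)$, where $X=X_1\oplus X_2$ and $\beta'=(\beta_1',\beta_2')$. The priors $\pi_1,\pi_2>0$ are known. Put $\gamma=\ln(\pi_1/\pi_2)$ and $\Psi=(\beta,\sigma)$.

Let $Z_0=Z(s_0)$ be the observation to be classified, $x_0=x(s_0)$, and $r_0$ the vector of correlations between $Z_0$ and $T$. Set
$$\alpha_0=r_0'R^{-1},\quad k=1-\alpha_0r_0,\quad g=(x_0',-x_0'),\quad w=\alpha_0X-\tfrac12(x_0',x_0').\tag{2}$$
Given $T$, the variable $Z_0$ is normal with mean $x_0'\beta_l+\alpha_0(T-X\beta)$ and variance $k\sigma^2$. Hence the Bayes rule chooses $\Omega_1$ when
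$$W(Z_0;\Psi)=(Z_0-\alpha_0T+w\beta)\,g\beta/(k\sigma^2)+\gamma\tag{3}$$
is positive. Its error rate is
$$P_B=\sum_{l=1}^2\pi_l\Phi(Q_l),\qquad Q_l=-\frac\Delta2+(-1)^l\frac\gamma\Delta,\qquad \Delta=\frac{|g\beta|}{\sigma\sqrt k}.\tag{4}$$
As usual, $\Phi$ and $\varphi$ are the standard normal distribution function and density.

With $\nu=n-2q$, the plug-in rule uses (3) with the estimators
$$\hat\beta=(X'R^{-1}X)^{-1}X'R^{-1}T,\qquad \hat\sigma^2=(T-X\hat\beta)'R^{-1}(T-X\hat\beta)/\nu .$$

**Definition 1.** A classifier $\psi$ is a possibly randomized rule that chooses a population on the basis of $(T,Z_0)$. Its expected error rate is
$$\mathrm{EER}_\psi(\Psi)=\sum_{l=1}^2\pi_lP_\Psi(\psi\text{ does not choose }\Omega_l\mid\Omega_l).$$
For the plug-in rule we write simply EER.

**Definition 2.** With $M=(X'R^{-1}X)^{-1}/k$, the design indices are
$$a=wMw',\qquad b=gMg',\qquad c=wMg',\qquad \varepsilon=a+b+1/\nu.\tag{5}$$

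These indices do not depend on $\Psi$. We also put
$$h=\frac{\Delta}{\sqrt{1+a}},\quad t=\frac\gamma{1+a},\quad \kappa=\frac c{1+a},\quad v=\frac b{1+a}-\kappa^2.\tag{6}$$
Since $c^2\le ab$, we have $|\kappa|\le\varepsilon$ and, if $g\ne0$, $0<v\le\varepsilon$. Finally, a change of variable gives
$$\Phi\Big(\frac yh-\frac h2\Big)=\frac{\varphi(h/2)}hI(h,y),\qquad I(h,y)=\int_{-\infty}^ye^{x/2-x^2/(2h^2)}dx\le2e^{y/2}.\tag{7}$$

## 3 The asymptotic expansion of EER and its optimality

We use the following assumptions:

(C1) $R$ is nonsingular, $k>0$, $\operatorname{rank}X=2q<n$ and $\Delta>0$;

(C2) $\varepsilon\le1/\{8(1+|\gamma|)\}$;

(C3) $\Delta\ge\delta$ for a fixed $\delta>0$.

In this section, constants $C$ and constants in $O(\cdot)$ depend only on $\gamma$, on the order of the expansion and, where (C3) is assumed, on $\delta$. In particular, they do not depend on $n,q,X,R,r_0$ or $\Psi$.

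**Lemma 1.** *Under* (C1)*, the plug-in rule chooses $\Omega_1$ when $Y=UV+tS>0$, where*
$$U\sim N(\pm h/2,1),\quad V=h+\kappa(U\mp h/2)+B,\quad B\sim N(0,v),\quad S\sim\chi^2_\nu/\nu,\tag{8}$$
*and $U,B,S$ are independent. The upper signs refer to $\Omega_1$ and the lower signs to $\Omega_2$.*

*Proof.* Suppose $g\beta>0$, and put
$$U=\frac{Z_0-\alpha_0T+w\hat\beta}{\sigma\sqrt{k(1+a)}},\qquad V=\frac{g\hat\beta}{\sigma\sqrt{k(1+a)}},\qquad S=\frac{\hat\sigma^2}{\sigma^2}.$$
Then $W(Z_0;\hat\Psi)=(1+a)Y/S$. The variables $Z_0-\alpha_0T\sim N(\pm g\beta/2-w\beta,k\sigma^2)$, $\hat\beta\sim N(\beta,k\sigma^2M)$ and $S$ are independent. So $(U,V)$ is normal, with means $\pm h/2$ and $h$, variances $1$ and $b/(1+a)$, and covariance $\kappa$. Regressing $V$ on $U$ gives (8). If $g\beta<0$, change the signs of both $U$ and $V$. □

Under $\Omega_1$ we have $Y=hU+t+\eta(U)$, where
$$\eta(u)=\kappa u(u-h/2)+uB+t(S-1).$$
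Define
$$L=\sum_{l=1}^2\pi_l\Phi\Big(\frac{Q_l}{\sqrt{1+a}}\Big),\qquad
\tau_j(t,\kappa)=\frac{(-1)^j}{j!\,h^j}\,\frac{d^{j-1}}{du^{j-1}}\Big[\varphi\Big(u-\frac h2\Big)E\{\eta(u)^j\}\Big]_{u=-t/h}.\tag{9}$$
Each $\tau_j$ is explicit, because $E\{\eta(u)^j\}$ is a polynomial in $u$ determined by normal and chi-square moments.

**Theorem 1.** *Let* (C1) *hold and let $J\ge1$ be an integer.*

(i) *If $\gamma\ne0$ and* (C2) *holds, then uniformly in $\Delta>0$,*
$$\mathrm{EER}=L+\sum_{j=1}^{2J-2}\big\{\pi_1\tau_j(t,\kappa)+\pi_2\tau_j(-t,-\kappa)\big\}+O(\varepsilon^JL).\tag{10}$$
*The $j$-th term of the sum is $O(\varepsilon^{\lceil j/2\rceil}L)$.*

(ii) *If $\gamma=0$, then all $\tau_j$ vanish and*
$$0\le \mathrm{EER}-L\le\Phi(-\Delta/\sqrt b).\tag{11}$$
*Consequently* (10) *holds under* (C2) *and* (C3).

*Proof.* Put $\Gamma=\varphi(h/2)/(1+h)$. One of the two arguments of $\Phi$ in $L$ is at least $-h/2$, so $\Gamma\le CL$ by the standard lower bound for the normal tail.

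Under (C2) we have $|\gamma|/2\le|t|\le|\gamma|$. The cumulant of $S$ of order $j$ is $O(\nu^{1-j})$, and therefore
$$E|B|^j+E|S-1|^j=O(\varepsilon^{j/2}),\qquad |EB^j|+|E(S-1)^j|=O(\varepsilon^{\lceil j/2\rceil}).\tag{12}$$
Also $Ee^{2|\gamma|S}\le e^{4|\gamma|}$, since $\nu\ge8|\gamma|$. When $h$ is bounded below,
$$e^{-h^2/(8\varepsilon)}\le e^{-h^2/4}e^{-h^2/(16\varepsilon)}=O(\varepsilon^J\Gamma).\tag{13}$$

For (ii), let $U^\circ=U-EU$. The law of $(U^\circ,V)$ is the same in both populations. Averaging the two error probabilities gives
$$\mathrm{EER}=\Phi(-h/2)+P(V<0,\ |U^\circ|<h/2).\tag{14}$$
This identity is of the type found in [2, 4]. It yields (11), and (13) then yields (10).

For (i), let $\Pi(t,\kappa)=P(Y<0\mid\Omega_1)$. Replacing $U$ by $-U$ in (8) shows that $P(Y>0\mid\Omega_2)=\Pi(-t,-\kappa)$. So it suffices to expand $\Pi(t,\kappa)$.

Write $u_0=-t/h$ and $\Gamma_*=h^{-1}\varphi(h/2)e^{-\gamma^2/(16h^2)}$. Since $\gamma\ne0$, for every fixed $j$,
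$$(1+h^{-2})^j\,\Gamma_*=O(\Gamma)\quad\text{uniformly in }h>0.\tag{15}$$

*Step 1: a convergent series for fixed $B$ and $S$.* Put
$$\zeta=16(1+|\gamma|)(1+h^{-2})(|\kappa|+|B|+|S-1|).$$
On the complex disc $|u-u_0|\le|u_0|/4$ we have $\operatorname{Re}u^2\ge u_0^2/2$ and $|u|\le5|t|/(4h)$. Hence, on this disc,
$$|\varphi(u-h/2)|\le Ch\Gamma_*,\qquad |\eta(u)|\le|t|\zeta/8.\tag{16}$$
On its boundary $|h(u-u_0)|=|t|/4$. By Rouché's theorem, for $|z|\le1/\zeta$ the equation $h(u-u_0)+z\eta(u)=0$ has exactly one root $u(z)$ in the disc. By Lagrange's theorem [15, §7.32], $f(z)=\Phi(u(z)-h/2)$ is analytic, with Taylor coefficients
$$f_j=\frac{(-1)^j}{j!\,h^j}\frac{d^{j-1}}{du^{j-1}}\big[\varphi(u-h/2)\eta(u)^j\big]_{u=u_0},\qquad j\ge1 .$$
Thus $Ef_j=\tau_j(t,\kappa)$.

By (16), $|f(z)-f(0)|\le C\Gamma_*$, so Cauchy's inequality gives $|f_j|\le C\Gamma_*\zeta^j$. Let $\mathcal G=\{\zeta\le1/2\}$ and $\Pi_*=P(Y<0\mid B,S;\Omega_1)$. On $\mathcal G$ we sum the tail of the series at $z=1$. On $\mathcal G^c$ we use $\zeta^j\le C\zeta^{2J}$ for $j<2J$. This gives
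$$\Big|\Pi_*-f(0)-\sum_{j=1}^{2J-1}f_j\Big|\le C\Gamma_*\zeta^{2J}+|\Pi_*-f(1)|1_{\mathcal G}+|\Pi_*-f(0)|1_{\mathcal G^c}.\tag{17}$$
By (12) and (15), the first term on the right has expectation $O(\varepsilon^J\Gamma)$. We prove the same for the other two.

*Step 2: the event $\mathcal G$.* The root $u_*=u(1)$ is real, by uniqueness. Factoring the quadratic $Y$ gives
$$Y=(U-u_*)\{\kappa U+\kappa u_*+h(1-\kappa/2)+B\}.$$
On $\mathcal G$, the definition of $\zeta$ implies
$$|\kappa|\le\frac{\min(1,h^2)}{32(1+|\gamma|)},\qquad |B|\le \frac h{64},\qquad|\kappa u_*|\le \frac h{16}.$$
So the second factor is at least $\kappa U+h/2$. If $\kappa=0$, then $\Pi_*=f(1)$. Otherwise $|\Pi_*-f(1)|\le P(|U|\ge x)$, where $x=h/(2|\kappa|)\ge\max\{4h,1/(2\sqrt\varepsilon)\}$. This probability is at most
$$2e^{-x^2/4}\le2e^{-2h^2-1/(32\varepsilon)}=O(\varepsilon^J\Gamma).$$

*Step 3: the event $\mathcal G^c$.* There are three ranges of $h$. In the first two, $\Gamma$ is bounded below.

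If $h<\varepsilon^{1/8}$, then $hU$ and $Y-t$ have moments of order $8J$ that are $O(\varepsilon^J)$. So $Y$ and $hU+t$ both have the sign of $t$, except with probability $O(\varepsilon^J)$. Since $f(0)=P(hU+t<0)$, we get $E|\Pi_*-f(0)|=O(\varepsilon^J)$.

If $\varepsilon^{1/8}\le h\le1$, then $P(\mathcal G^c)\le CE\zeta^{4J}=O(\varepsilon^J)$.

If $h>1$, then $P(\mathcal G^c)\le CE\zeta^{4J}=O(\varepsilon^{2J})$, and $f(0)\le C\Gamma$ by (7). Moreover,
$$Y<0\ \text{ and }\ V\ge h/2\quad\Longrightarrow\quad hU\le2|t|S .\tag{18}$$
Since $V$ has mean $h$ and variance at most $\varepsilon$, (7) gives
$$E(\Pi_*1_{\mathcal G^c})\le e^{-h^2/(8\varepsilon)}+C\Gamma E(e^{|t|S}1_{\mathcal G^c}).$$
This is $O(\varepsilon^J\Gamma)$ by (13) and the Cauchy–Schwarz inequality.

*Step 4: the size of the terms.* Expand $\eta(u)^j$ by the multinomial theorem and use the independence of $B$ and $S$. By (12), on the disc,
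$$|E\{\eta(u)^j\}|\le C(1+h^{-2})^j\varepsilon^{\lceil j/2\rceil}.$$
Cauchy's inequality in $u$, with (15) and (16), gives $\tau_j=O(\varepsilon^{\lceil j/2\rceil}\Gamma)$. In particular, $\tau_{2J-1}$ can be moved into the remainder. Taking expectations in (17) proves (10). □

Some restriction on $\varepsilon$ is necessary. If $\gamma=0$ and $b>4(1+a)$, then (14) gives $\mathrm{EER}\ge\Phi(-\Delta/\sqrt b)-L$, so that $\mathrm{EER}/L\to\infty$ as $\Delta\to\infty$.

**Corollary 1.** *Assume* (C1), (C2) *and, if $\gamma=0$, also* (C3)*. Then*
$$\mathrm{EER}=L+\frac{\pi_1}{2\Delta}\,\varphi\Big(\frac{Q_1}{\sqrt{1+a}}\Big)\Big\{\frac{\gamma^2b}{\Delta^2}-2\gamma c+\frac{2\gamma^2}\nu\Big\}+O(\varepsilon^2L).\tag{19}$$
*In particular $\mathrm{EER}=\mathrm{AER}+O(\varepsilon^2)$, where*
$$\mathrm{AER}=P_B+\frac{\pi_1\varphi(Q_1)}{2\Delta}\Big\{\Delta^2\Lambda M\Lambda'+\frac{2\gamma^2}\nu\Big\},\qquad\Lambda=w-\frac{\gamma g}{\Delta^2}.\tag{20}$$

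*Proof.* For $\gamma=0$, (19) is contained in Theorem 1. For $\gamma\ne0$, put $\varphi_1=\varphi(h/2+t/h)$. Differentiation and (15) give
$$\tau_1(t,\kappa)=-\frac{\varphi_1\kappa}h\Big(\frac t2+\frac{t^2}{h^2}\Big),$$
$$\tau_2(t,\kappa)=\frac{\varphi_1}{2h}\Big\{\Big(\frac12+\frac t{h^2}\Big)\Big(\frac{vt^2}{h^2}+\frac{2t^2}\nu\Big)-\frac{2vt}{h^2}\Big\}+O(\kappa^2\Gamma).$$
For $(-t,-\kappa)$, the factor $\varphi_1$ becomes $e^t\varphi_1$, and $\pi_2e^t=\pi_1(1+O(\varepsilon))$. The monomials that change sign therefore cancel up to $O(\varepsilon^2\Gamma)$. The sum in (10) with $J=2$ reduces to
$$\pi_1\varphi_1(vt^2/h^2-2\kappa t+2t^2/\nu)/(2h)+O(\varepsilon^2\Gamma).$$
Replacing $h,t,\kappa,v$ by $\Delta,\gamma,c,b$ outside $\varphi_1$ costs another $O(\varepsilon^2\Gamma)$. This proves (19).

Uniformly in $Q$, we have $\Phi(Q/\sqrt{1+a})=\Phi(Q)-aQ\varphi(Q)/2+O(a^2)$ and $\varphi(Q/\sqrt{1+a})=\varphi(Q)+O(ae^{-Q^2/8})$. For $\gamma\ne0$, the factor $e^{-Q_1^2/8}$ absorbs negative powers of $\Delta$. The second claim now follows from $\pi_1\varphi(Q_1)=\pi_2\varphi(Q_2)$ and $\Delta^2\Lambda M\Lambda'=\Delta^2a-2\gamma c+\gamma^2b/\Delta^2$. □

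Formula (20) is the approximation of [6], with the matrix $\Sigma_\beta$ there divided by $\sigma^2$, as scale invariance requires. Since $kM\le\lambda_{\max}(R)(X'X)^{-1}$, the assumptions of [6] give $\varepsilon=O(1/n)$ when $\alpha_0X$ and $1/k$ are bounded, which is implicit in its remainder estimate. In that setting, Corollary 1 recovers the theorem of [6], and (10) replaces the remainder $O(n^{-2})$ by $O(n^{-J}L)$ for every $J$.

**Corollary 2.** *Under* (C1)–(C3),
$$\frac{\mathrm{EER}}{P_B}=(1+O(\varepsilon))\exp\Big\{\frac{a\Delta^2}{8(1+a)}\Big\}.\tag{21}$$

*Proof.* For $h$ bounded below and $y$ bounded, $I(h,y)$ is bounded above and away from zero, and $\partial_yI$ and $h\partial_hI$ are bounded. Put $\bar I(h)=\{\pi_1I(h,-\gamma)+\pi_2I(h,\gamma)\}/h$. Multiplying $h$ by $1+O(\varepsilon)$ then multiplies $\bar I(h)$ by $1+O(\varepsilon)$. Theorem 1 with $J=1$, together with (7) and $t=\gamma+O(\varepsilon)$, gives
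$$\mathrm{EER}=(1+O(\varepsilon))\,\varphi(h/2)\bar I(h).\tag{22}$$
Divide by $P_B=\varphi(\Delta/2)\bar I(\Delta)$. □

Let $\varepsilon\to0$ and $\Delta\to\infty$. Then $P_B\sim4\pi_1\varphi(Q_1)/\Delta$, so $\mathrm{AER}/P_B\sim1+a\Delta^2/8$. Comparison with (21) shows that $\mathrm{AER}/\mathrm{EER}\to1$ if and only if $a\Delta^2\to0$.

The next theorem shows that no rule can uniformly avoid the exponential factor in (21) or the first-order term in (19).

**Theorem 2.** *Assume* (C1) *and* (C2)*. Let $\Delta_1\ge\delta$ and $0<\theta\le1$. There is a constant $C=C(\gamma,\delta)$ such that every classifier $\psi$ satisfies*
$$\sup_{\Psi:\ \Delta_1\le\Delta\le(1+\theta)\Delta_1}\frac{\mathrm{EER}_\psi(\Psi)}{\mathrm{EER}(\Psi)}\ge1-C\frac{\varepsilon^2}{\theta^2}.\tag{23}$$

*Proof.* By enlarging $C$, we may assume that $\varepsilon/\theta$ is as small as needed. We construct a finite chain of parameter values $\Psi_j$ with $g\beta>0$. Along it, the plug-in rule is nearly the optimal test of $(\Psi_{j+1},\Omega_1)$ against $(\Psi_j,\Omega_2)$.

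*Step 1: reduction of the data.* The data are equivalent to three components: the statistic $(\sigma U,\sigma V,\sigma^2S)$, the orthogonal projection of $\hat\beta$ on $\ker g$, and $(T-X\hat\beta)/\hat\sigma$. The third is independent of the others and has a fixed law.

Adding $d\in\ker g$ to $\beta$ shifts the second component by $d$. It changes neither the first component, nor $\Delta$, nor EER. Draw $d$ uniformly from a ball in $\ker g$ and let the radius tend to infinity. In total variation, the second component becomes independent of the first, with a law common to all the finitely many hypotheses. It then acts only as randomization. So it suffices to prove the bound on the chain for randomized rules based on $(\sigma U,\sigma V,\sigma^2S)$. The parameter is now $(h,\sigma)$.

*Step 2: the chain.* Given $\Psi_j=(h,\sigma)$, define $\Psi_{j+1}=(h_+,\varsigma\sigma)$ by
$$\varsigma^{-2}=1-2t/\nu,\qquad \varsigma h_+(1-\kappa/2)=h(1+\kappa/2)-tv/h.\tag{24}$$
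Then $h_+/h=1+O(\varepsilon)$ while $\Delta\ge\delta$. Start from $\Delta=(1+\theta/2)\Delta_1$ and $\sigma=1$. For a small constant $c_1>0$, the first $K=\lfloor c_1\theta/\varepsilon\rfloor$ points lie in the range of (23). Give them the weights $\omega_j=\min(j,K+1-j)^2$.

Fix $j<K$ and put $\lambda=\ln(\omega_{j+1}/\omega_j)$. Define two finite measures on the reduced data:

* $\mu_1$ is the law under $(\Psi_{j+1},\Omega_1)$, multiplied by $\pi_1\omega_{j+1}/\mathrm{EER}(\Psi_{j+1})$;
* $\mu_2$ is the law under $(\Psi_j,\Omega_2)$, multiplied by $\pi_2\omega_j/\mathrm{EER}(\Psi_j)$.

Let $U,B,S$ be the variables (8) for the second hypothesis. By (24), those for the first are
$$U_+=U/\varsigma,\qquad B_+=(B+tv/h)/\varsigma,\qquad S_+=S/\varsigma^2 .$$
The log-likelihood ratio of the two laws equals
$$-\frac{h_+^2-h^2}8+\frac{h_+U_++hU}2+\frac{U^2-U_+^2}2+\frac{B^2-B_+^2}{2v}+tS-(\nu+2)\ln\varsigma .$$
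Here $(\nu+2)\ln\varsigma=\gamma+O(\varepsilon)$. By (22),
$$\ln\{\mathrm{EER}(\Psi_j)/\mathrm{EER}(\Psi_{j+1})\}=(h_+^2-h^2)/8+O(\varepsilon).$$

Put $Y_0=hU+tS-tB/h$ and $\Xi=1+B^2/v+\nu(S-1)^2$, so that $(hU)^2\le2Y_0^2+C\Xi$. The preceding formulas give
$$\mathcal L:=\ln\frac{d\mu_1}{d\mu_2}=Y_0+\lambda+O\big(\varepsilon(\Xi+Y_0^2)\big).\tag{25}$$
Since $\varsigma$ and $h_+/h$ are $1+O(\varepsilon)$, relation (25) also holds with $Y_0$ and $\Xi$ formed from $h_+,U_+,B_+,S_+$.

*Step 3: one link.* The cost $\mu_1(\text{choose }\Omega_2)+\mu_2(\text{choose }\Omega_1)$ is minimized by choosing $\Omega_1$ when $\mathcal L>0$. The cost of the plug-in rule exceeds this minimum by at most
$$\int_{Y<0<\mathcal L}\min(1,\mathcal L)\,d\mu_1+\int_{\mathcal L<0<Y}\min(1,-\mathcal L)\,d\mu_2 .\tag{26}$$
We bound the first integral, working under the first hypothesis and dropping the subscript $+$. The second is treated by reversing the signs of $U,t,\kappa,\lambda$. We have
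$$Y-(1+B/h)Y_0=\kappa U(U-h/2)-\frac{tB}h\Big(S-1-\frac Bh\Big)=O\big(\varepsilon(\Xi+Y_0^2)\big).\tag{27}$$

By (13), the event $\{V<h/2\}\cup\{|B|>h/2\}$ has probability $O(\varepsilon^2\Gamma)$. Outside it, suppose that $Y<0<\mathcal L$. Then (25) and (27) give, for some constant $C_1$,
$$\max(|Y_0|,\mathcal L)\le\vartheta+C_1\varepsilon Y_0^2,\qquad \vartheta=|\lambda|+C_1\varepsilon\Xi .$$
Treating $|Y_0|\le1/(2C_1\varepsilon)$ and its complement separately, we obtain
$$\min(1,\mathcal L)\le2\vartheta\,1\{|Y_0|\le2\vartheta\}+(2C_1\varepsilon Y_0)^2 .$$

By (18), also $hU\le2|t|S$. Given $B$ and $S$, the density of $hU$ at $x$ is at most $C\Gamma e^{x/2}$. Integration over $x\le2|t|S$ yields the bound $C\Gamma e^{|t|S}(\vartheta^2+\varepsilon^2\Xi)$. Its expectation is $O((\lambda^2+\varepsilon^2)\Gamma)$, because $E\Xi^4$ and $Ee^{2|t|S}$ are bounded. Since $\Gamma\le C\,\mathrm{EER}$ by (22), the quantity (26) is at most
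$$C(\omega_j+\omega_{j+1})(\lambda^2+\varepsilon^2)\le C(1+\varepsilon^2K^2).$$

*Step 4: summation.* The links account for all weighted error probabilities except that of $\Omega_1$ at $\Psi_1$ and that of $\Omega_2$ at $\Psi_K$. For the plug-in rule, these two contribute at most $\omega_1+\omega_K=2$. Hence
$$\sum_{j=1}^K\omega_j\Big(1-\frac{\mathrm{EER}_\psi(\Psi_j)}{\mathrm{EER}(\Psi_j)}\Big)\le C(K+\varepsilon^2K^3).$$
As $\sum_j\omega_j\ge K^3/C$, one of the ratios is at least $1-C(K^{-2}+\varepsilon^2)$. This proves (23). □

## 4 Examples and discussion

Both examples have constant means, that is, $q=1$ and $x(s)\equiv1$. In all limits, the priors, $\sigma$ and $\beta_1\ne\beta_2$ are fixed.

### Alternating labels on a line

Let $r(s)=\rho^{|s|}$ with $0<\rho<1$, and let $s_0=0$. The training sites $1,\dots,n$, with $n$ even, carry alternating labels. Then $\alpha_0=(\rho,0,\dots,0)$, $k=1-\rho^2$, and $z'R^{-1}z=z_1^2+\sum_{i<n}(z_{i+1}-\rho z_i)^2/k$. The constant and alternating vectors are orthogonal for this form, which gives
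$$b=\frac4{(1+\rho)\{n(1+\rho)-2\rho\}},\qquad a=\frac{1-\rho}{n(1-\rho)+2\rho}+\frac{\rho^2b}4 .$$

Table 1 compares the approximation (20) with the EER. By (11), the EER differs from $L$ by a relative amount below $10^{-6}$ in every row. The approximation (20) deteriorates as the separation grows.

Table 1. Error rates for $n=10$, $\rho=0.9$ and $\pi_1=\pi_2$ ($a=0.0605$, $b=0.1224$)

| $\Delta$ | $P_B$ | AER | EER | Relative error of AER |
|---|---|---|---|---|
| 2 | $0.159$ | $0.166$ | $0.166$ | 0.00 |
| 4 | $2.28\cdot10^{-2}$ | $2.60\cdot10^{-2}$ | $2.61\cdot10^{-2}$ | 0.00 |
| 8 | $3.17\cdot10^{-5}$ | $4.79\cdot10^{-5}$ | $5.13\cdot10^{-5}$ | 0.07 |
| 12 | $9.87\cdot10^{-10}$ | $2.09\cdot10^{-9}$ | $2.83\cdot10^{-9}$ | 0.26 |
| 16 | $6.22\cdot10^{-16}$ | $1.84\cdot10^{-15}$ | $3.97\cdot10^{-15}$ | 0.54 |

Infill sampling of the unit interval corresponds to $\rho=e^{-1/n}$. With $d=|\beta_1-\beta_2|/\sigma$, we have $a\sim7/(12n)$ and $\Delta^2\sim nd^2/2$. Hence, for any priors,
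$$\mathrm{EER}/P_B\to\exp(7d^2/192),\qquad \mathrm{AER}/P_B\to1+7d^2/192 .$$

### Irregular infill designs

Write $\asymp$ for equality up to positive factors bounded above and below independently of $n$. Consider a sequence of designs satisfying the following assumptions.

(B1) $D=[0,1]^m$ with $m\ge2$, and $r$ has a spectral density $\asymp(1+|\xi|^2)^{-p-m/2}$ with $p>0$. This includes Matérn correlation of smoothness $p$.

(B2) There are $n+1$ labelled sites in $D$. Every point of $D$ is within distance $\ell$ of a site, and distinct sites are at least $c_0\ell$ apart, with $c_0>0$ fixed. Thus $n\asymp\ell^{-m}$.

(B3) Call a site a boundary site if a site with the other label lies within distance $3\ell$ of it. The number $N$ of boundary sites satisfies $N\to\infty$ and $N/n\to0$.

One site is taken as $s_0$ and its label is discarded. The other $n$ sites form the training sample.

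**Theorem 3.** *Under* (B1)–(B3)*, the following hold uniformly over all but $o(n)$ choices of $s_0$:*
$$a\sim \frac b4\asymp\frac1N,\qquad \Delta^2\asymp n^{2p/m},\qquad \ln\frac{\mathrm{EER}}{P_B}\sim\frac{b\Delta^2}{32}\asymp\frac{n^{2p/m}}N.\tag{28}$$

*Proof.* Let $A$ be the inverse of the correlation matrix of all $n+1$ sites, and let $y$ be the indicator vector of the first label. Put $\bar p=p+m/2>1$. By (B1), $z'Az$ is equivalent to the least squared $H^{\bar p}(R^m)$ norm of a function taking the values $z$ at the sites, with constants independent of the design [16, Chs. 10, 13]. We first prove
$$\lambda_{\max}(A)\asymp\min_iA_{ii}\asymp\ell^{-2p},\qquad \min_{x\in R}\,(y-x\mathbf 1)'A(y-x\mathbf 1)\asymp N\ell^{-2p}.\tag{29}$$

*Step 1: upper bounds.* Interpolate $z$ by smooth bumps with disjoint supports of radius $c_0\ell/3$. For integer $j\ge0$, the squared $H^j$ norm of the interpolant is $O(\ell^{m-2j}|z|^2)$. Log-convexity of Sobolev norms extends this to $j=\bar p$. Hence $\lambda_{\max}(A)\le C\ell^{-2p}$.

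Next take a smooth $\chi\ge0$ that is positive on the closed unit ball and supported in the ball of radius $5/4$. On $D$, put
$$f_0(s)=\sum_iy_i\chi\big((s-s_i)/\ell\big)\Big/\sum_i\chi\big((s-s_i)/\ell\big).$$
Its derivatives of order $j\ge1$ are $O(\ell^{-j})$ and vanish outside the balls of radius $5\ell/4$ around the boundary sites. Let $x$ be the mean of $f_0$ over $D$. Poincaré's inequality gives $\|f_0-x\|^2_{H^j(D)}\le CN\ell^{m-2j}$ for integer $j\ge1$.

Stein's extension operator is bounded from $H^j(D)$ to $H^j(R^m)$ for all these $j$ [17, Ch. VI]. By log-convexity, the extension of $f_0-x$ has squared $H^{\bar p}$ norm $O(N\ell^{-2p})$. Finally, $f_0$ agrees with $y$ except at the $N$ boundary sites, where they differ by at most one. The bound on $\lambda_{\max}(A)$ controls this difference, and the second upper bound in (29) follows.

*Step 2: lower bounds.* We use a norming-set argument from scattered data approximation [16, Chs. 3, 11]. Let $\mathcal Q\subset D$ be a cube of side $C_0\ell$. Suppose that at the sites of $\mathcal Q$ a function $f$ takes only two values, differing by one, and that both occur at a pair of these sites at most $3\ell$ apart. We claim that, if $C_0$ is a large enough constant, the Sobolev–Slobodeckij seminorm satisfies
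$$|f|^2_{H^{\bar p}(\mathcal Q)}\ge \ell^{-2p}/C.\tag{30}$$

Subtract a constant so that the two values are $0$ and $1$, and rescale $\mathcal Q$ to the unit cube. The Bramble–Hilbert lemma, in its form for arbitrary real order [18], and Sobolev embedding provide a polynomial $P$ of degree less than $\bar p$ with
$$d_0:=\sup|f-P|\le C|f|_{H^{\bar p}}.$$
By equivalence of norms, $\sup|\nabla P|\le C_2\sup|P|$, where $C_2$ depends only on $m$ and $p$. Every point of the rescaled cube is within $(1+\sqrt m)/C_0$ of one of its sites. For large $C_0$, this implies $\sup|P|\le2(1+d_0)$. The given pair of sites then yields
$$1\le2d_0+6C_2(1+d_0)/C_0.$$
If also $C_0\ge24C_2$, we get $d_0\ge1/3$. Scaling back proves (30).

Every site has another site within $3\ell$, as one sees by taking the site nearest to a point of $D$ at distance $3\ell/2$ from it. So (30) applies to any interpolant of a coordinate vector, and $A_{ii}\ge\ell^{-2p}/C$. It also applies to any interpolant of $y-x\mathbf 1$, on a cube around each boundary site. By (B2), at least $N/C$ of these cubes are pairwise disjoint. Adding their squared seminorms completes the proof of (29).

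*Step 3: removing a site.* Let $\bar X=(y,\mathbf 1-y)$, with rows $\bar x_i$, and let $F=\bar X'A\bar X$. Take site $i$ as $s_0$ and put $u_i=\bar x_i-\alpha_0X$. Block inversion gives
$$k=1/A_{ii},\qquad u_i=k\,(A\bar X)_{i\cdot},\qquad X'R^{-1}X=F-u_i'u_i/k .$$
By (29), the leverages $\lambda_i=u_iF^{-1}u_i'/k$ satisfy
$$\sum_i\lambda_i\le\frac{\operatorname{tr}(F^{-1}\bar X'A^2\bar X)}{\min_iA_{ii}}\le\frac{2\lambda_{\max}(A)}{\min_iA_{ii}}\le C .$$
So $\lambda_i\le(nN)^{-1/2}=o(1/N)$ for all but $O(\sqrt{nN})=o(n)$ sites. We restrict attention to these sites. For them,
$$(1-\lambda_i)F\le X'R^{-1}X\le F.$$

Here $g=(1,-1)$, and $1/(gF^{-1}g')$ equals the minimum over $x$ in (29). Hence $b\sim A_{ii}\,gF^{-1}g'\asymp1/N$. Further, $w=\pm g/2-u_i$ and $u_iMu_i'\le\lambda_i/(1-\lambda_i)=o(1/N)$. The triangle inequality gives $\sqrt a=\sqrt b/2+o(N^{-1/2})$. Therefore $a\sim b/4$ and $\varepsilon\asymp1/N$.

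Finally, $\Delta^2=(\beta_1-\beta_2)^2A_{ii}/\sigma^2\asymp n^{2p/m}$. Assumptions (C1)–(C3) hold for large $n$, and Corollary 2 gives the last relation in (28). □

Suppose now that the labels are determined by a fixed hyperplane through the interior of $D$. Boundary sites lie within $3\ell$ of it. Conversely, take a perpendicular segment in $D$ of length $4\ell$, centred on the hyperplane. The sites nearest to successive points spaced $\ell$ apart on it are at most $3\ell$ apart, and their labels change. So there is a boundary site within $\ell$ of every such segment. It follows that $N\asymp\ell^{1-m}$, and (28) becomes
$$\ln(\mathrm{EER}/P_B)\asymp n^{(2p+1-m)/m}.$$
Table 2 lists the three resulting regimes.

Table 2. Infill behaviour at all but $o(n)$ sites, under (B1) and (B2), for classes divided by a hyperplane

| Smoothness | $\mathrm{EER}/P_B$ | $\mathrm{AER}/\mathrm{EER}$ |
|---|---|---|
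| $p<(m-1)/2$ | tends to $1$ | tends to $1$ |
| $p=(m-1)/2$ | stays in a compact subset of $(1,\infty)$ | stays in a compact subset of $(0,1)$ |
| $p>(m-1)/2$ | tends to $\infty$ | tends to $0$ |

Exponential correlation in the plane, the model used in the examples of [6], has $p=1/2$ and $m=2$ and belongs to the middle row. The difference of the means and the sill are both estimated consistently. Nevertheless, the plug-in rule loses a nonvanishing factor against the Bayes rule, and the first-order approximation understates that factor.

The loss in the last two rows cannot be removed by a better rule. Apply Theorem 2 with $\theta=N^{-1/2}$. For every classifier there is then a parameter value, with separation $(1+o(1))\Delta$, at which its error rate is at least $1-O(1/N)$ times that of the plug-in rule.

## References

1. M. Okamoto, An asymptotic expansion for the distribution of the linear discriminant function, *Ann. Math. Stat.*, **34**, pp. 1286–1301, 1963.

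2. S. John, Errors in discrimination, *Ann. Math. Stat.*, **32**, pp. 1125–1144, 1961.

3. C. R. O. Lawoko, G. J. McLachlan, Discrimination with autocorrelated observations, *Pattern Recogn.*, **18**(2), pp. 145–149, 1985.

4. A. Zollanvari, J. Hua, E. R. Dougherty, Analytical study of performance of linear discriminant analysis in stochastic settings, *Pattern Recogn.*, **46**, pp. 3017–3029, 2013.

5. J. Šaltytė-Benth, K. Dučinskas, Linear discriminant analysis of multivariate spatial-temporal regressions, *Scand. J. Stat.*, **32**, pp. 281–294, 2005.

6. K. Dučinskas, Statistical classification of the observation of nuggetless spatial Gaussian process with unknown sill parameter, *Nonlinear Anal. Model. Control*, **14**(2), pp. 155–163, 2009.

7. K. Dučinskas, L. Dreižienė, Supervised classification of the scalar Gaussian random field observations under a deterministic spatial sampling design, *Austrian J. Stat.*, **40**, pp. 25–36, 2011.

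8. K. Dučinskas, L. Dreižienė, Risks of classification of the Gaussian Markov random field observations, *J. Classif.*, **35**, pp. 422–436, 2018.

9. K. Dučinskas, L. Dreižienė, E. Zikarienė, Multiclass classification of the scalar Gaussian random field observation with known spatial correlation function, *Stat. Probab. Lett.*, **98**, pp. 107–114, 2015.

10. L. Dreižienė, M. Karaliutė, The influence of training sampling size on the expected error rate in spatial classification, *Liet. Mat. Rink., Ser. A*, **53**, pp. 24–29, 2012.

11. J. Shao, Y. Wang, X. Deng, S. Wang, Sparse linear discriminant analysis by thresholding for high dimensional data, *Ann. Stat.*, **39**, pp. 1241–1265, 2011.

12. M. Taniguchi, Higher order asymptotic theory for discriminant analysis in exponential families of distributions, *J. Multivariate Anal.*, **48**, pp. 169–187, 1994.

13. P. J. Bickel, Minimax estimation of the mean of a normal distribution when the parameter space is restricted, *Ann. Stat.*, **9**, pp. 1301–1309, 1981.

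14. D. Bolin, J. Wallin, Spatial confounding under infill asymptotics, arXiv:2403.18961, 2024.

15. E. T. Whittaker, G. N. Watson, *A Course of Modern Analysis*, 4th ed., Cambridge University Press, Cambridge, 1927.

16. H. Wendland, *Scattered Data Approximation*, Cambridge University Press, Cambridge, 2005.

17. E. M. Stein, *Singular Integrals and Differentiability Properties of Functions*, Princeton University Press, Princeton, 1970.

18. T. Dupont, R. Scott, Polynomial approximation of functions in Sobolev spaces, *Math. Comp.*, **34**, pp. 441–463, 1980.
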